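# Class Probability Estimation with Non-Parallel Linear Boundaries: The Minimax Rate in Polynomial Time for Arbitrary Predictor Distributions

Claude

*Autonomous unpublished manuscript*

We study binary response data whose optimal classification boundary is a hyperplane at every misclassification cost, although the hyperplanes need not be parallel. Tailored proper scoring rules were designed for this situation. They lead to non-convex criteria, and we ask whether the boundaries can be found in polynomial time.

We show that they can, whatever the distribution of the predictors, provided the predictors keep a fixed relative distance from the edge of a domain in which the boundaries do not cross. From $n$ observations in $d$ dimensions we estimate the class probability with mean absolute error $(d/n)^{1/3}$ up to logarithms, which is the minimax rate. No margin, smoothness, norm or moment condition is used. Single index models with an arbitrary unknown monotone link are covered with no condition at all.

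The condition at the edge cannot be dropped. Under the learning with errors assumption, every polynomial-time method needs a sample that grows as a power of the inverse distance to the edge, even for the spiral staircase of Hand and Vinciotti. Methods of unlimited running time pay no such price.

**Keywords:** Proper scoring rules, tailored losses, binary regression quantiles, single index models, leverage, stagewise fitting.

## 1 Introduction

Let $X$ be a vector of $d$ predictors, $Y$ a binary response, and $p(x)=P[Y=1|X=x]$. If a false positive costs $c$ and a false negative $1-c$, the best classification region is $\{p>c\}$. A linear model with any link function makes the boundaries of these regions parallel. Hand and Vinciotti (2003) pointed out that every boundary can be linear while no linear model fits. Buja, Stuetzle and Shen (2005), henceforth BSS, use their example in the form of the spiral staircase

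$$p(x_1,x_2)=\frac{2}{\pi}\arctan\frac{x_2}{x_1}. \tag{1}$$

BSS recover one boundary at a time with a proper scoring rule whose weight function is concentrated near $c$. They note that such tailored criteria will usually not be convex. This leaves three questions:

- **Computation:** Can the boundaries be found in polynomial time when $d$ is large and the predictor distribution is unknown?
- **Precision:** Does a fast method need more data than a slow one?
- **Limits:** Are there staircases on which every fast method fails?

The answers depend on one affine invariant $R\ge1$, which measures how close the predictors come to places where boundaries may cross. Theorem 1 gives a polynomial-time estimator of $p$ with mean absolute error $O(R^{7/3}(\log n)^6(d/n)^{1/3})$. Theorem 2 shows that the rate $(d/n)^{1/3}$ cannot be improved. Theorem 3 shows that, under a standard cryptographic assumption, some power of $R$ is unavoidable in polynomial time.

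In econometrics the model is known as binary regression quantiles. It is fitted by maximum score and its smoothed versions (Manski 1985, Horowitz 1992, Kordas 2006, Volgushev 2013), which require global non-convex optimization. Liu et al. (2026) use convex surrogates under additional conditions on the distribution.

For parallel boundaries, least squares attains the rate $n^{-1/3}$ in fixed dimension (Balabdaoui et al. 2019), but the criterion is again non-convex. The polynomial-time methods of Kalai (2004), Kalai and Sastry (2009) and Kakade et al. (2011) need a Lipschitz link and pay polynomially for the scale of the index. For a single noisy halfspace, Diakonikolas, Kane and Tzamos (2021) need no margin but use a sample of higher polynomial order in $d$. The sharper bounds of Diakonikolas and Zarifis (2024) and Chandrasekaran et al. (2024) need a margin, and the latter authors ask for margin-free bounds linear in $d$. Theorem 1 gives such a bound, up to logarithms, for every monotone link, including that of random label noise. It does not cover the Massart noise that these three papers allow.

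Several ingredients are borrowed. Improving a fit within its own level sets is the idea of Kalai (2004) and of multicalibration (Hébert-Johnson et al. 2018, Globus-Harris et al. 2023). Deleting points selected by a piecewise linear program follows Diakonikolas, Gouleakis and Tzamos (2019). Leverage-reducing weights are due to Cohen et al. (2015). Adding noise to permit the reuse of data is due to Dwork et al. (2015). We combine it with the binary counter of Dwork et al. (2010) and with per-observation accounting as in Feldman and Zrnic (2021). The main new step is to maintain the weights under deletions so that the hat matrix moves very little in total. A long adaptive sequence of regressions then costs hardly more data than one.

## 2 Quasilinear Class Probabilities

### 2.1 Definition of the model

**Definition:** A function $p:\Omega\to[0,1]$ on a convex set $\Omega\subset\mathbb R^d$ is *quasilinear* if it is monotone along every segment in $\Omega$.

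If each region $\{p>c\}$ is the intersection of $\Omega$ with a halfspace, then $p$ is quasilinear. Jumps and flat pieces are allowed. We assume throughout that $p$ is measurable.

**Definition:** A convex set $S\subset\Omega$ has *ratio* $R\ge1$ in $\Omega$ if

$$x+t(x-x')\in\Omega\qquad\text{whenever } x,x'\in S,\ \ t\ge0,\ \ t(R-1)<1. \tag{2}$$

An affine function that is positive on $\Omega$ then varies by at most a factor $R$ on $S$. Informally, the gap between two boundaries may narrow by this factor across the data.

### 2.2 Examples

- **Single index models.** Let $p(x)=G(b^Tx)$ with $G$ any monotone function. Then $S=\Omega=\mathbb R^d$ and $R=1$.
- **Interior data.** Let $\Omega$ be a cube, a ball, or any convex set symmetric about the origin. Then $S=r\Omega$ has ratio $(1+r)/(1-r)$ for $r<1$, in every dimension. Any quasilinear $p$ is allowed.
- **Heteroscedastic choice.** Let $Y=1_{[a(X)+\sigma(X)e>0]}$, where $a$ and $\sigma$ are affine, $1\le\sigma(X)\le R$, and $e$ is independent of $X$ with any distribution. Take $\Omega=\{\sigma>0\}$ and $S=\{1\le\sigma\le R\}$.
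- **The staircase.** The surface (1) is of the last form, with $\sigma$ proportional to $x_1+x_2$. On the part of the unit square where $x_1+x_2\ge r$ we have $R=2/r$.

### 2.3 The structure of quasilinear functions

The estimator uses the model only through the following fact.

**Proposition 1:** Let $p$ be quasilinear, let $S$ have ratio $R$, and let $c_0<c_1$. For any $x_1,\dots,x_m\in S$ there is an affine function $F$ with

$$F(x_i)\le-1\ \text{ if } p(x_i)\le c_0,\qquad F(x_i)\ge1\ \text{ if } p(x_i)\ge c_1,\qquad |F(x_i)|\le R\ \text{ otherwise.} \tag{3}$$

Proof: Suppose not. Farkas' lemma gives non-negative multipliers for the constraints $F\ge1$, $-F\ge1$, $F\ge-R$ and $-F\ge-R$. Their totals $\alpha,\beta,\mu,\nu$ and the corresponding barycenters $u,v,a,a'\in S$ satisfy

$$\alpha u-\nu a'=\beta v-\mu a,\qquad \alpha-\nu=\beta-\mu=:k,\qquad \alpha+\beta>R(\mu+\nu).$$

Hence $2k>(R-1)(\mu+\nu)\ge0$, and $\alpha,\beta>0$. The point

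$$x^*=u+\frac{\nu}{k}(u-a')=v+\frac{\mu}{k}(v-a)$$

lies in $\Omega$ by (2), because $(R-1)\min(\mu,\nu)<k$.

The value of $p$ at a barycenter lies between its extreme values at the points averaged. Thus $p(u)\ge c_1$. If $\nu=0$, then $x^*=u$. Otherwise $u$ lies between $a'$ and $x^*$, and $p(a')<c_1$. In both cases $p(x^*)\ge c_1$. By symmetry $p(x^*)\le c_0$, a contradiction. ∎

### 2.4 The main theorem and its meaning for proper scoring rules

In statements about running time, the predictors are rational vectors of unrestricted length.

**Theorem 1:** Let $p$ be quasilinear on $\Omega$, and let $X$ have any distribution on a set $S$ of ratio $R$ in $\Omega$. There is a randomized polynomial-time algorithm which, given $R$, a sample of $n\ge2$ i.i.d. observations and a point $x$, returns $q(x)\in[0,1]$ such that

$$E\,|q(X)-p(X)|\ \le\ C\,R^{7/3}(\log n)^6\left(\frac dn\right)^{1/3}.$$

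Here $C$ is an absolute constant, and the expectation is over the sample, the algorithm and an independent $X$. The algorithm does not know $\Omega$ or $S$.

The proof occupies Sections 3 and 4.

The *regret* of a classifier at cost $c$ is its cost-weighted misclassification loss minus that of the Bayes rule. It equals the integral of $|p-c|$ over the set where the two disagree. The regret of $\{q>c\}$ is therefore at most $E|q-p|$, for all $c$ at once. A proper scoring rule is a mixture of these losses (Schervish 1989, BSS). So the same bound holds for every rule whose weight function integrates to one, however sharply it is tailored.

One can also extract the linear boundaries themselves.

**Corollary:** In the setting of Theorem 1, for any $c$ and $\epsilon$, a linear classifier with expected regret at most $5\epsilon$ at cost $c$ can be computed in polynomial time from a sample of size polynomial in $d$, $R$ and $1/\epsilon$.

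Proof: Take $k=O((d/\epsilon)\log(2/\epsilon))$ further predictor vectors, and choose $n$ so that the bound of Theorem 1 is at most $\epsilon^2/k$. With probability at least $1-\epsilon$, we have $|q-p|\le\epsilon$ at all $k$ points. By Proposition 1, a linear program can then separate those with $q>c+\epsilon$ from those with $q<c-\epsilon$.

The resulting halfspace agrees with the Bayes rule at each of the $k$ points with $|p-c|>2\epsilon$. By the $\epsilon$-net theorem (Blumer et al. 1989), except with probability $\epsilon$, every such halfspace disagrees with the Bayes rule on a part of $\{|p-c|>2\epsilon\}$ of mass at most $\epsilon$. Its regret is then at most $3\epsilon$. ∎

## 3 A Goodness-of-Fit Test with Leverage Weights

### 3.1 What the test achieves

Consider the points at which a current estimate equals $c$. The estimating equation of a loss tailored to $c$ asks that the residuals $y_i-c$ at these points be orthogonal to all affine functions. By Proposition 1, this can hold in expectation only if $p$ is close to $c$ on average. The function $F$ that shows this may, however, take enormous values at a few points, whose noise hides everything else. We therefore downweight points of high leverage, delete points that a linear fit explains, and repeat. The difficulty is to do this without new responses at each repetition.

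From here on each $x_i$ includes a constant coordinate, and we put $D=d+1$ and $J=\lfloor\log_2n\rfloor+1$. The test receives:

- points $x_1,\dots,x_m\in\mathbb Q^D$, with $m\le n$;
- independent responses $\psi_i\in[-1,1]$, whose means $\mu_i$ are unknown;
- a tolerance $\zeta\in(0,1]$, an integer $B\ge1$, and an integer $s$ with

$$C_0J^3D/\zeta^2\le s\le m, \tag{4}$$

where $C_0$ is a sufficiently large absolute constant.

**Proposition 2:** There is a randomized test, running in time polynomial in $n$ and the input length, with the following property. Fix any $w^\circ$ with $\|w^\circ\|_\infty\le B$, unknown to the test. With probability at least $1-n^{-3}$, one of two things happens:

- *Acceptance.* The test returns weights $\lambda_i\in[0,1]$, of which at most $5Js$ differ from 1, and
$$\sum_i\lambda_i\mu_i\,x_i^Tw^\circ\le3\zeta\Big(1+\sum_i\lambda_i|x_i^Tw^\circ|\Big). \tag{5}$$
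- *Rejection.* The test returns $h\in\{-1,0,1\}^m$ with at most $s$ non-zero entries, and
$$\sum_ih_i\mu_i\ge\zeta s/4. \tag{6}$$

### 3.2 Weights that change rarely

Put

$$\tau=D/s,\qquad \theta=1-\frac1{4J},\qquad \kappa=\frac1{nDB}.$$

By (4), $1/n\le\tau\le\zeta^2/(C_0J^3)$. To the $m$ real points we append $D$ artificial ones, namely $\kappa$ times the unit vectors. They have response 0 and always have weight 1.

Given weights $\lambda$, write $\bar z(w)=(\lambda_ix_i^Tw)_{i\le m+D}$, and let $z(w)$ consist of its first $m$ coordinates. The hat matrix $P$ is the orthogonal projection onto $\{\bar z(w):w\in\mathbb R^D\}$. The leverages are

$$P_{ii}=\lambda_i^2x_i^TA^{-1}x_i,\qquad A=\sum_{i\le m+D}\lambda_i^2x_ix_i^T.$$

They sum to $D$. Lowering one weight lowers no other leverage. Multiplying $\lambda_i$ by $\theta$ multiplies $P_{ii}$ by at least $\theta^2$.

To *shrink to level* $\ell$ means the following: while some real point has leverage above $\ell$, multiply its weight by $\theta$. A point whose weight is changed in this way ends with leverage above $\theta^2\ell$.

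The test deletes real points one at a time. Let $\lambda^t$ and $P_t$ be the weights and the hat matrix after $t$ deletions. For $t\ge1$, let $t^-$ be $t$ with its lowest binary 1 replaced by 0. The weights are defined as follows:

- $\lambda^0$ is obtained from unit weights by shrinking to level $\tau$.
- $\lambda^t$ is obtained from $\lambda^{t^-}$ by giving weight zero to the last $t-t^-$ deleted points and then shrinking to level $\tau_j=\tau\theta^{-4j}$. Here $j$ is the number of binary ones in $t$.

The use of slightly more slack at each level is reminiscent of expander pruning (Nanongkai et al. 2017).

**Lemma 1:** For every order of deletions and every $t<s$:

(a) all real points have leverage at most $4\tau$ under $P_t$;

(b) at most $5Js$ entries of $\lambda^t$ differ from 1;

(c) $\|P_t(I-P_{t^-})\|_F^2\le12J\tau\,(t-t^-)$ for $t\ge1$, where $\|\cdot\|_F$ is the Frobenius norm.

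The weights can be computed in polynomial time.

Proof: Part (a) follows from $j\le J$ and $\theta^{-4J}\le4$.

Compare the leverages at $t^-$ and at $t$. Each newly deleted point loses at most $\tau_{j-1}$. Each point changed by the shrinking gains at least $\theta^2\tau_j-\tau_{j-1}\ge\tau_{j-1}/(2J)$. No other point loses anything, and the total is constant. Hence the set $\mathcal C_t$ on which $\lambda^t$ and $\lambda^{t^-}$ differ satisfies

$$|\mathcal C_t|\le(2J+1)(t-t^-)\le3J(t-t^-).$$

At $t=0$, at most $D/(\theta^2\tau)\le2s$ weights are changed. Summing along the chain $t,t^-,\dots,0$ gives (b).

For (c), let $\Gamma$ be the diagonal matrix of the ratios $\lambda_i^t/\lambda_i^{t^-}\in[0,1]$, with $0/0=1$. It maps the range of $P_{t^-}$ into that of $P_t$. Both projections have rank $D$, so

$$\|P_t(I-P_{t^-})\|_F^2=D-\operatorname{tr}P_tP_{t^-}=\|(I-P_t)P_{t^-}\|_F^2=\|(I-P_t)(I-\Gamma)P_{t^-}\|_F^2\le\sum_{i\in\mathcal C_t}(P_{t^-})_{ii}.$$

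The last sum is at most $4\tau|\mathcal C_t|$.

Finally, a shrinking step multiplies $\det A$ by $1-(1-\theta^2)P_{ii}\le1-\tau/(4J)$, and always $\det A\ge\kappa^{2D}$. The number of steps along a chain is therefore polynomial, and so is the length of each weight. ∎

The numerical precision of the data enters only the running time. It does not appear in (a), (b) or (c).

### 3.3 Stagewise fitting with noise

Along each chain we regress the current residuals on the reweighted predictors and add noise to the fit. With the conventions $\Pi_{0^-}=I$ and $f_{0^-}=0$, define

$$M_t=P_t\Pi_{t^-},\qquad \Pi_t=(I-P_t)\Pi_{t^-},\qquad u_t=M_t\psi+g_t,\qquad f_t=f_{t^-}+P_t[u_t].$$

The $g_t$ are independent standard normal vectors, and $[\cdot]$ rounds each coordinate to the nearest multiple of $1/n$. (Rounded normal variables can be simulated with fair coins up to an exponentially small error, which we ignore.)

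The test sees the responses only through the $u_t$. With $e_i$ the $i$-th unit vector, we measure how much it has seen of $\psi_i$ by the *exposure*

$$V_i(t)=\sum_{l=0}^t\|M_le_i\|_2^2 .$$

Put $v=26J^2\tau$. The test starts with $h=0$ and repeats the following for $t=0,\dots,s-1$:

1. Compute $\lambda^t$, $u_t$ and $f_t$.
2. If some undeleted real point has $V_i(t)>v$, delete one such point and go to the next $t$.
3. Otherwise use linear programming to look for $w$ with $\|w\|_\infty\le B$ and
$$f_t^T\bar z(w)\ge2\zeta\,(1+\|z(w)\|_1).$$
If there is none, accept and return $\lambda^t$.
4. If $w$ is found, draw $i$ with probability $|z_i(w)|/\|z(w)\|_1$, set $h_i=\operatorname{sign}z_i(w)$, and delete $i$. (Abort if $z(w)=0$.)

After $s$ deletions the test rejects and returns $h$.

The next lemma says that responses of low exposure behave almost like fresh ones. It is proved in Appendix 1.

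**Lemma 2:** Fix $t$. Let $a\in\mathbb R^m$ be a function of $u_0,\dots,u_t$ and the first $t$ deletions, equal to zero if the test has stopped earlier. Suppose that $\|a\|_1\le1$, that $\|a\|_\infty\le4\tau$, and that $a_i=0$ whenever $V_i(t)>v$. Then

$$P\big[\,|a^T(\psi-\mu)|\ge\zeta/2\,\big]\le10n^{-6}.$$

### 3.4 Proof of Proposition 2

*Step 2 is used at most $s/2$ times.* The $\Pi_t$ are contractions, so $\|M_t\|_F\le\|P_t(I-P_{t^-})\|_F$ for $t\ge1$. Each of the $J$ binary positions contributes at most $s$ to $\sum_{1\le t<s}(t-t^-)$. By Lemma 1(c), the total exposure is at most

$$D+12J^2\tau s\le13J^2D=vs/2 .$$

Hence at most $s/2$ points ever have exposure above $v$.

*The added noise is small.* The $M_l$ along the chain of $t$ sum to $I-\Pi_t$. Therefore

$$f_t=\psi-\Pi_t\psi+\varepsilon,\qquad \varepsilon=\sum_{l\text{ in the chain}}P_l\big(g_l+[u_l]-u_l\big),$$

and $\Pi_t\psi$ is orthogonal to every $\bar z(w)$.

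Given the past, $(P_lg_l)_i$ is normal with variance $(P_l)_{ii}$. The rounding error has Euclidean norm at most 1. Except with probability $4n^2e^{-8J}$, coordinate $i$ of the $l$-th term is thus at most $5\sqrt{J(P_l)_{ii}}$ in absolute value, for all $l$ and $i$. A chain has at most $2J$ terms. So $|\varepsilon_i|\le20J^{3/2}\sqrt\tau$ at real points and $|\varepsilon_i|\le10J^{3/2}$ at artificial ones.

For $\|w\|_\infty\le B$, the artificial part of $\bar z(w)$ has $\ell_1$-norm at most $1/n\le\sqrt\tau$. It follows that for all $t$ and all such $w$,

$$|f_t^T\bar z(w)-\psi^Tz(w)|\le\tfrac{\zeta}{2}\,(1+\|z(w)\|_1). \tag{7}$$

*The sampling noise is small.* Let $z=z(w)$ with $\|w\|_\infty\le B$. By Lemma 1(a),

$$\|z\|_\infty^2\le4\tau\|\bar z\|_2^2\le4\tau\,(\|z\|_\infty\|z\|_1+\tau),$$

and so $\|z\|_\infty\le4\tau(1+\|z\|_1)$. When step 3 is reached, $z$ vanishes at all points with exposure above $v$.

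Apply Lemma 2 to $a=z/(1+\|z\|_1)$, once for $w^\circ$ and once for the vector found in step 3. In each case take $a=0$ if step 3 is not reached, and in the second also if no vector is found. Together with (7), and except with further probability $20n^{-5}$, we get

$$|f_t^T\bar z(w)-\mu^Tz(w)|\le\zeta\,(1+\|z(w)\|_1) \tag{8}$$

for both vectors, at every visit to step 3.

*Conclusion.* If the test accepts, then $w^\circ$ violates the inequality of step 3, and (8) gives (5).

Whenever a vector $w$ is found, (8) gives $\mu^Tz(w)\ge\zeta(1+\|z(w)\|_1)$. In particular $z(w)\ne0$, and the term $h_i\mu_i$ created in step 4 has conditional mean at least $\zeta$. A rejection involves at least $s/2$ such terms. By Azuma's inequality, their sum falls more than $\zeta s/4$ below the sum of their conditional means with probability at most $e^{-\zeta^2s/32}$. This gives (6).

Since $n\ge s\ge C_0$, the exceptional probabilities add up to less than $n^{-3}$. ∎

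## 4 Stagewise Estimation of the Class Probability

An accepted group of points has small error. A rejected group comes with a direction in which its estimates can be improved. Simply iterating would take too many rounds, because a few large residuals can cause rejections for a long time. We therefore set aside points whose estimates have moved far, and start afresh on them later.

### 4.1 Constants and the use of responses

Fix $n$ points in $S$, with independent responses $y_i$ of means $p_i$. Round $R$ up to an integer. Every feasible system of the form (3) on these points has a solution of length polynomial in the input (Schrijver 1986, Chapter 10). We can thus compute an integer $B$ of polynomial length that bounds the coefficients of such solutions. Put

$$\alpha=\frac1{6J},\qquad T_0=\frac2\alpha\Big(1+10J\Big(\frac{480R}{\alpha}\Big)^2\Big),\qquad T=J^2T_0,\qquad \delta_N=\Big(\frac{360\,C_0J^6T^2D}{N}\Big)^{1/3}.$$

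Then $T=O(R^2J^6)$ and $\delta_N=O(R^{4/3}J^6(D/N)^{1/3})$.

The algorithm has at most $T$ rounds. Each point has one independent coin per round, which shows heads with probability $1/(2T)$. Its response is read only if it takes part in a test in a round in which its coin shows heads. The point is then *spent*, and it leaves the algorithm at the end of that round. Given the past, the responses of unspent points are still independent with means $p_i$.

### 4.2 One stage

A stage has a size bound $N$ and a step $\delta\in\{1/2,1/4,\dots\}$ with $\delta\ge\delta_N$. It receives at most $N$ points, whose estimates $q_i\in[0,1]$ are multiples of $\delta$. All of them are initially *active*. They leave by being spent, *passed* or *deferred*.

Put $H=480R\delta/\alpha$. While more than $\alpha N$ points are active, perform the following round:

1. Group the active points into bins by their value of $q_i$.
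2. Test each bin of size $m\ge\alpha\delta N/4$. If its value is $c$, use $\psi_i=y_i-c$ for heads and $\psi_i=0$ for tails, with $\zeta=2\delta/T$ and $s=\lfloor\alpha m/(5J)\rfloor$.
3. If the test accepts, pass the points of weight 1 and defer the rest of the bin.
4. If it rejects, replace $q_i$ by $q_i+\delta h_i$, truncated to $[0,1]$. Defer each point whose estimate is now at distance $H$ from its value at the start of the stage.

At the end, defer the points that are still active.

The definition of $\delta_N$ ensures that

$$s\ge\frac{\alpha m}{10J}\ge\frac{\delta N}{1440J^3}\ge\frac{C_0J^3D}{\zeta^2},$$

so (4) holds. Given the earlier rounds, the means are $\mu_i=r_i/(2T)$, where $r_i=p_i-q_i$. For $w^\circ$ we take the coefficients, bounded by $B$, of a function $F$ satisfying (3) on the bin, with $c_0=c-24\delta$ and $c_1=c+24\delta$. We call a test *correct* if the conclusion of Proposition 2 holds for this $w^\circ$.

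**Proposition 3:** Suppose that initially $\sum_i|p_i-q_i|\le240R\delta N$, and that all tests are correct. Then the stage takes at most $T_0$ rounds and defers at most $3\alpha N$ points. The passed points satisfy $\sum_i|p_i-q_i|\le120R\delta N$.

Proof: For an accepted bin, (5) reads

$$\sum_i\lambda_i\big(r_iF(x_i)-12\delta|F(x_i)|\big)\le12\delta .$$

If $|r_i|\ge24\delta$, then $F(x_i)$ has the sign of $r_i$ and $|F(x_i)|\ge1$, so the bracket is at least $|r_i|/2$. Otherwise $|F(x_i)|\le R$, and the bracket is at least $-36R\delta\ge|r_i|/2-48R\delta$. Hence

$$\sum_i\lambda_i|r_i|\le96R\delta m+24\delta\le120R\delta m.$$

Accepted bins are disjoint, which gives the bound for the passed points. Each such bin defers at most $5Js\le\alpha m$ points, for a total of at most $\alpha N$.

For a rejected bin, (6) reads $\sum_ih_ir_i\ge\delta s$. Step 4 therefore lowers $\sum_ir_i^2$ by at least $2\delta^2s-\delta^2s=\delta^2s$, and truncation only helps.

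Let $r_i^0$ be the initial residual of point $i$, and let $\Delta_i$ be the net change of $q_i$ so far, frozen when the point leaves. Since $H$ is a multiple of $\delta$, we have $|\Delta_i|\le H$. At every moment,

$$\delta^2\sum_{\text{rejections}}s\ \le\ \sum_i(2r_i^0\Delta_i-\Delta_i^2)\ \le\ \alpha H^2N-\sum_i\Delta_i^2 . \tag{9}$$

So at most $\alpha N$ points reach $|\Delta_i|=H$. At most $\alpha N$ more are deferred at the end, which makes $3\alpha N$ in all.

By (9) and $m\le10Js/\alpha$, the sizes of all rejected bins add up to at most $10JH^2N/\delta^2$. The sizes of the accepted bins add up to at most $N$. There are at most $2/\delta$ bins in a round, so the untested ones hold at most $\alpha N/2$ points. Each round therefore tests more than $\alpha N/2$ points, and there are at most $T_0$ rounds. ∎

### 4.3 Sweeps

A *sweep* with size bound $N$ sets all its estimates to zero. It then runs a stage for each $\delta=1/2,1/4,\dots$ with $\delta\ge\delta_N$. Each stage after the first receives the unspent points passed by its predecessor. The points that survive all stages keep their estimates for good.

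Suppose that all tests are correct. The hypothesis of Proposition 3 is trivial for $\delta=1/2$, and its conclusion for $\delta$ is its hypothesis for $\delta/2$. The survivors therefore have total absolute error at most $240R\delta_NN$. This also holds when $\delta_N>1/2$, in which case there is no stage and every point survives. A sweep has at most $J$ stages, so it defers at most $3\alpha JN=N/2$ points.

Run the first sweep on all points, with $N=n$. Run the next on the unspent deferred points, with $N=n/2$, and so on. At most $J$ sweeps contain a stage, so there are at most $T$ rounds. If a test aborts, or one of these bounds on rounds and deferrals is violated, stop and output zero everywhere.

If any stage is run, then $T\le n$. There are then at most $n^2$ tests, and the running time is polynomial. With probability at least $1-1/n$ all tests are correct, and in that case

$$\sum_{i\text{ unspent}}|q_i-p_i|\ \le\sum_{N=n,\,n/2,\,\dots}240R\,\delta_NN\ =\ O\big(R^{7/3}J^6D^{1/3}n^{2/3}\big). \tag{10}$$

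### 4.4 Prediction at a new point

The last step is a leave-one-out argument in the style of Haussler et al. (1994). To compute $q(x)$, insert $x$ at a uniformly random position $I$ among the training points, and set all of its coins to tails. Run the algorithm on the $n+1$ points and return $q_I$. The missing response is never read.

Compare this with a run on $n+1$ i.i.d. observations in which all coins are random. Let $\mathcal E_i$ be the event that all coins of point $i$ show tails. It is independent of the data and has probability $(1-1/(2T))^T\ge1/2$. The actual run is distributed as the second run conditioned on $\mathcal E_I$. Therefore

$$E|q(X)-p(X)|\le2\,E\big[\,|q_I-p_I|\,1_{\mathcal E_I}\big]\le\frac2{n+1}\,E\sum_{i\text{ unspent}}|q_i-p_i| .$$

Theorem 1 now follows from (10), with $n+1$ in place of $n$. ∎

The proof gives three extensions:

- The responses may be any variables in $[0,1]$ with conditional mean $p$.
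- The error bound holds for real predictors in exact arithmetic. One takes $B$ large enough for the finitely many feasible systems (3).
- If $S$ is known but does not carry all of the distribution, one may discard the points outside it. This adds $P[X\notin S]$ to the bound.

## 5 Limits

### 5.1 The rate cannot be improved

**Theorem 2:** Let $\Omega$ be bounded and let $S\subset\Omega$ have an interior point. For $n\ge d$ and any estimator $q$, there are a quasilinear $p$ on $\Omega$ and a distribution on $S$ with $E|q(X)-p(X)|\ge c\,(d/n)^{1/3}$. Here $c>0$ is an absolute constant.

Proof: After an affine map, $S\supset[0,1]^d$. Write $x=(t,u)$ with $t$ scalar, and let $u_1,\dots,u_d$ be the origin and the unit vectors of $\mathbb R^{d-1}$. Put $K=\lceil2(n/d)^{1/3}\rceil$. Let $X$ be uniform on the $Kd$ points $(k/K,u_j)$, $1\le k\le K$.

Given signs $\sigma_{kj}$, choose affine functions $g_k$ with $\operatorname{sign}g_k(u_j)=\sigma_{kj}$, scaled so that $|g_k|<1/(2K)$ on $\Omega$. The halfspaces $\{t+g_k(u)>k/K\}$ are nested in $\Omega$. Hence

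$$p(t,u)=\frac14+\frac1{2K}\sum_{k=1}^K1_{[t+g_k(u)>k/K]}$$

is quasilinear. Changing one sign changes $p$ by $1/(2K)$ at exactly one support point. The Kullback-Leibler divergence between the two sample distributions is at most $4n/(3K^3d)\le1/6$. Assouad's lemma (Tsybakov 2009, Chapter 2) gives a risk of at least a constant times $1/K$. ∎

### 5.2 The ratio is a computational necessity

With unlimited running time, $R$ plays no role. Rounding $p$ to $K$ levels gives a function in a class of pseudo-dimension at most $K(d+1)$. Least squares over this class has mean squared error $O(K^{-2}+Kd\log n/n)$ (Györfi et al. 2002, Chapter 11). The best $K$ gives absolute error $O((d\log n/n)^{1/3})$ for every $R$.

For fast methods we use the learning with errors (LWE) assumption in its standard polynomial form. Let $\chi$ be the $N(0,k)$ distribution rounded to integers.

**Assumption (LWE):** Let $Q=Q(k)$ be any polynomially bounded prime, and let $s\sim\chi^k$. Consider polynomially many pairs $(a,\ a^Ts+e \bmod Q)$, with independent uniform $a\in\mathbb Z_Q^k$ and $e\sim\chi$. No polynomial-time algorithm distinguishes these from uniform pairs with inverse polynomial advantage.

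This follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev 2009, Applebaum et al. 2009).

**Theorem 3:** Assume LWE, and let $\gamma>0$ be any constant. No polynomial-time algorithm achieves expected regret at most $1/(16d)$ at cost $c=1/2$ from $d^\gamma R^{1/8}$ observations for all $d$, all $R$ and all distributions of Theorem 1. This holds even if $p$ is known to be the staircase (1) applied to two unknown affine functions of $x$.

The proof is in Appendix 2. The theorem applies to any polynomial-time fitting scheme for any tailored loss.

Up to logarithms, then, $R^7d/\epsilon^3$ observations suffice for error $\epsilon$ in polynomial time. The factor $d/\epsilon^3$ is needed by every method, and a power of $R$ is needed by every fast one. We have not determined the best power of $R$. Nor do we claim that the rate is optimal for the single index subclass, or for the regret at one given cost. The constants and logarithms in Theorem 1 are too large for practical use.

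## Appendix 1: Proof of the Lemma on Reuse of Responses

Call $u_0,\dots,u_t$ together with the first $t$ deletions the *record*. Put $M_l=0$ once the test has stopped. Write $\xi=\psi-\mu$, $\eta=\zeta/10$ and $V_i=V_i(t)$.

*A response of low exposure is nearly unbiased.* Let $Z_i=\sum_{l\le t}g_l^TM_le_i$. Each $M_l$ is determined before $g_l$ is drawn, so $\exp(\beta Z_i-\beta^2V_i/2)$ has mean 1 for every real $\beta$. Since $v\le26\zeta^2/(C_0J)$, Markov's inequality gives, for large $C_0$,

$$P\big[\,V_i\le v,\ |Z_i|>\zeta/200\,\big]\le2\exp\Big(-\frac{(\zeta/200)^2}{2v}\Big)\le n^{-8}.$$

Each deletion is drawn from a distribution determined by the earlier record. As a function of $\psi$, the likelihood of the record is therefore proportional to $\exp(-\frac12\sum_l\|u_l-M_l\psi\|_2^2)$. Adding $\beta\in[-2,2]$ to the true $\psi_i$ multiplies it by $\exp(\beta Z_i-\beta^2V_i/2)$.

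If $V_i\le v\le\zeta/200$ and $|Z_i|\le\zeta/200$, this factor lies between $e^{-\zeta/50}$ and $e^{\zeta/50}$. The conditional law of $\psi_i$, given the record and the other responses, then has density between $e^{-\zeta/25}$ and $e^{\zeta/25}$ with respect to its unconditional law. Let $b_i$ be the corresponding conditional mean of $\xi_i$. As $E|\xi_i|\le1$, we get $|b_i|\le e^{\zeta/25}-1\le\eta$. Thus

$$P\big[\,a_i\ne0,\ |b_i|>\eta\,\big]\le n^{-8},\qquad\text{and always } |b_i|\le2. \tag{11}$$

*From bias to concentration.* Put

$$W=a^T\xi,\qquad W_i=W-a_i\xi_i,\qquad k=\frac{\eta}{16\tau},\qquad \phi(x)=\exp\big(k\min(x-5\eta,\,0)\big).$$

We have $k|a_i\xi_i|\le8k\tau\le1/2$, and $\log\phi$ is $k$-Lipschitz. Hence

$$\phi(W_i)\le2\phi(W),\qquad |\phi(W)-\phi(W_i)|\le2k|a_i\xi_i|\,\phi(W).$$

Both $a_i$ and $W_i$ are functions of the record and the responses other than $\psi_i$. Also $\sum_i(a_i\xi_i)^2\le16\tau$. Using (11),

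$$
\begin{aligned}
E\,W\phi(W)&=\sum_iE\,a_ib_i\phi(W_i)+\sum_iE\,a_i\xi_i\big(\phi(W)-\phi(W_i)\big)\\
&\le2\eta\,E\phi(W)+2n^{-7}+32k\tau\,E\phi(W)\\
&=4\eta\,E\phi(W)+2n^{-7}.
\end{aligned}
$$

The variable $(W-4\eta)\phi(W)$ is at least $\eta$ when $W\ge5\eta$, and it is non-negative when $W\ge4\eta$. Otherwise it is at least $-3e^{-k\eta}$, because $|W|\le2$. Therefore

$$\eta\,P[W\ge5\eta]\le2n^{-7}+3e^{-\eta^2/(16\tau)}\le5n^{-7}.$$

By (4), $\eta\ge1/n$. So $P[W\ge\zeta/2]\le5n^{-6}$, and the same bound holds for $-a$. ∎

## Appendix 2: Proof of the Hardness of the Staircase

LWE samples lie near a hidden family of parallel hyperplanes. This picture underlies the reductions of Bruna et al. (2021) and Diakonikolas et al. (2022). We encode the class in a tiny displacement from the hyperplane and then apply a small random dilation. The dilation erases the displacement on every hyperplane except the one through the origin.

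*The construction.* Let $N=k^M$ for a constant integer $M>16\gamma+16$, and let $Q$ be a prime in $[N^5,2N^5]$. Residues modulo $Q$ are taken in $[-Q/2,Q/2)$. From a pair $(a_0,b_0)\in\mathbb Z_Q^k\times\mathbb Z_Q$ we make an observation as follows:

1. Draw a fair $y\in\{0,1\}$. Let $r=(2y-1)N^3+U$, with $U$ uniform on $[-N^2,N^2]$.
2. Let $a$ be $a_0$ plus a uniform vector in $[-\frac12,\frac12]^k$, and let $b=b_0+r \bmod Q$.
3. Let $V=e^L(a,b)$, with $L$ uniform on $[0,1/N]$, and round $V$ to an integer vector $u$.
4. Let $x$ list the monomials of degree one and two in $u$.

The dimension satisfies $k^2/2\le d=O(k^2)$. If $(a_0,b_0)$ is uniform, then $y$ is independent of $x$.

Now let the pairs be LWE samples. With probability $1-e^{-\Omega(k)}$, all errors and all entries of $s$ are at most $k$ in absolute value, and $s\ne0$. Fix such an $s$ and put $\nu=(-s,1)$. The vector $a$ is uniform on $[-Q/2,Q/2]^k$, so $s^Ta/Q$ is uniform modulo 1. Let $j$ be the integer nearest to $s^Ta/Q$. Since $s^Ta/Q$ has a symmetric unimodal density supported in $[-k^2/2,k^2/2]$, we have $P[j=0]\ge k^{-2}$.

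*An idealized law.* We have $b\equiv s^Ta+r+e'$ modulo $Q$, with $|e'|\le k+k^2/2\le N$. Absorbing $e'$ into $U$ costs at most $1/N$ in total variation. Also $|r|\le2N^3$, so adding $r$ changes the nearest multiple of $Q$ with probability $O(N^{-2})$. At a total cost of $O(1/N)$ we may therefore assume

$$V=e^L\,(a,\ s^Ta-jQ+r),\qquad \nu^TV=e^L(r-jQ).$$

*For $j\ne0$ the class is erased.* Fix $r$ and define $\epsilon_j$ by $e^{\epsilon_j}=1-r/(jQ)$, so that $|\epsilon_j|\le4/N^2$. Let $A_j$ be the part of the cube on which the nearest integer is $j$. For fixed $j$, the point $V$ produced by $(L,a,r)$ equals the point produced by $(L+\epsilon_j,\ e^{-\epsilon_j}a,\ 0)$. This change of variables turns the density

$$NQ^{-k}\,1_{[0\le L\le1/N]}\,1_{[a\in A_j]}\qquad\text{into}\qquad NQ^{-k}e^{k\epsilon_j}\,1_{[0\le L-\epsilon_j\le1/N]}\,1_{[e^{\epsilon_j}a\in A_j]} .$$

The two have equal mass. The second is at least $1-4k/N^2$ times the first, except where

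- $L$ is within $4/N^2$ of an endpoint, or
- some $|a_i|$ exceeds $e^{-4/N^2}Q/2$, or
- $s^Ta/Q$ is within $4k^2/N^2$ of a half-integer.

Summed over $j$, these exceptions have probability $O(1/N)$. On $\{j\ne0\}$, the law of $V$ given $r$ is thus within $O(1/N)$ of a law that does not depend on $r$. At this cost we may replace $y$ on $\{j\ne0\}$ by an independent fair coin.

*The staircase.* Define

$$F_1(x)=(\nu^Tu-N^3)^2+N^4,\qquad F_2(x)=(\nu^Tu+N^3)^2+N^4,\qquad p(x)=\frac2\pi\arctan\frac{F_2(x)}{F_1(x)} .$$

The functions $F_1$ and $F_2$ are affine in $x$, and $p$ is quasilinear on $\Omega=\{F_1>0,\ F_2>0\}$. Since $|\nu^Tu|\le4k^2N^5$, for large $k$ the data lie in $S=\{N^4\le F_1,F_2\le N^{11}\}$. This set has ratio $R=N^7$ in $\Omega$.

Rounding changes $\nu^TV$ by at most $N$. If $j=0$, then $\nu^Tu=(2y-1)N^3+O(N^2)$, and so $|p(x)-y|=O(N^{-2})$. If $j\ne0$, then $|\nu^Tu|\ge N^5/2$, and so $|p(x)-\frac12|=O(N^{-2})$.

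Each observation is therefore within $O(1/N)$ in total variation of an observation from a distribution of Theorem 1 with class probability $p$. Under that distribution, $E|2p-1|\ge(1-o(1))k^{-2}$.

*The distinguisher.* Suppose that the algorithm excluded by Theorem 3 exists. Train it on $n=\lfloor d^\gamma N^{7/8}\rfloor$ constructed observations, and let $\hat y$ be its prediction for one more. Under the exact model, for large $k$,

$$E\,(2y-1)(2\hat y-1)=E|2p-1|-4\cdot\text{regret}\ \ge\ \frac{1-o(1)}{k^2}-\frac1{4d}\ \ge\ \frac1{3k^2}.$$

The constructed observations differ from the exact ones by $O(n/N)=o(k^{-2})$ in total variation. So $P[\hat y=y]\ge\frac12+\frac1{8k^2}$ for LWE samples, while $P[\hat y=y]=\frac12$ for uniform ones. The procedure runs in time polynomial in $k$, since the continuous variables are needed only to polynomially many digits. This contradicts the LWE assumption. ∎
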